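# A Short Proof of Second-Order Consensus for Networked Mechanical Systems With Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the second-order consensus theorem of Wang and Cheng for uncertain mechanical systems under adaptive control. The agents interact on a fixed digraph containing a spanning tree, and the communication delays are arbitrary known constants. As in the original proof, the Coriolis and regressor matrices are taken to be bounded whenever their velocity and acceleration arguments are bounded. A single contraction inequality for the largest speed in the network, obtained from the mean value theorem and a scalar differential inequality, replaces the frequency-domain analysis. It yields the convergence of the velocity observer, the explicit consensus velocity, and the synchronization of positions and velocities. We also show that the boundedness condition is unnecessary for the positions but cannot be dropped for the velocities.

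**Index Terms.** Second-order consensus, communication delay, networked mechanical systems, adaptive control, time-domain analysis.

## I. Introduction

Delayed communication is a basic obstacle to the coordination of robots and other mechanical systems (see, e.g., [1]–[4]). It is particularly troublesome when the agents must agree on a common motion, since a delayed position then carries an error that does not vanish. Wang and Cheng [1] resolved this problem for arbitrary known constant delays by combining a distributed velocity observer with the adaptive controller of Slotine and Li [5]. The main difficulty in their theorem lies in a linear delayed consensus system. This system is only marginally stable, and it is driven by an input that need not be integrable.

The available analyses of such a system fall mainly into two groups. The first works in the frequency domain (e.g., [2], [3], [6], [7]). It locates the roots of a transcendental characteristic equation, shows that the root at the origin is simple, and then appeals to the stability theory of delay equations. The proof in [1] is of this kind. It takes the root locations from [2], the integral-bounded-input bounded-output property and the residue at the origin from [3], and the convergence of the observer from [3], [6], and it concludes with the final value theorem. The second group works in the time domain (e.g., [8]–[10]). It shows that the extreme states over a moving time window are monotone, and then passes a quantitative gap from agent to agent through the graph. This approach also accommodates time-varying graphs. Its treatment of inputs is a further step (see [11] for the delay-free case), and the short direct proof in [12] concerns agents that all influence one another. The small-gain result in [4] allows irregular delays, but it uses a different controller whose gains depend on a delay bound.

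In this paper, we prove the theorem of [1] by estimating speeds instead of states. Suppose that all speeds are at most $\rho$, and ignore the input. Every agent then stays within a fixed multiple of $\rho$ from a conserved weighted mean, so its velocity must drop to $\rho/2$ somewhere in any sufficiently long time window. By the agent's own equation, the resulting gap below $\rho$ can close at most exponentially fast. Hence the largest speed contracts. The argument follows one agent at a time, and the graph enters only through the left and right null spaces of the undelayed Laplacian. No transform, characteristic root, comparison principle, or propagation of estimates along paths is needed, and no result on delayed consensus is quoted.

Several ingredients are due to earlier work. The controller, the moving frame, and the order of the final argument (boundedness first, convergence second) are those of [1], and the Lyapunov function is that of [5]. The conserved mean appears, for a common delay distribution, in [7]. The idea that a quantity near its supremum must have been near it for a long time comes from the classical proofs of the renewal theorem [13], [14, Ch. XI]. Our contribution is to combine this idea with the bound on the distance to the mean. The result is one inequality, (8) below, which covers possibly unbounded solutions and which we have not seen in the consensus literature.

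## II. Preliminaries

### A. Graph Theory

The agents form the vertex set $\mathcal V=\{1,\dots,n\}$, and $\mathcal N_i\subseteq\mathcal V\setminus\{i\}$ is the set of agents from which agent $i$ receives information. There is an edge from $i$ to each $j\in\mathcal N_i$, and it carries a constant delay $T_{ij}\ge0$. Let $h$ be the largest delay ($h=0$ if there are no edges). Throughout, the graph *contains a spanning tree*, i.e., some vertex $k_0$ can be reached from every vertex by a directed path.

For weights with $w_{ij}>0$ if $j\in\mathcal N_i$ and $w_{ij}=0$ otherwise, the Laplacian $\mathcal L_w$ is given by

$$
(\mathcal L_wx)_i=\sum_j w_{ij}(x_i-x_j),\qquad x\in\mathbb R^n. \tag{1}
$$

We write $d_i=\sum_jw_{ij}$ and $d=\max_id_i$, and $|\cdot|$ denotes the maximum norm. The following facts are standard [15], and their proof is included for completeness.

**Lemma 1:**

1. There is $\kappa>0$ such that $|x_i-x_j|\le\kappa|\mathcal L_wx|$ for all $x\in\mathbb R^n$ and $i,j\in\mathcal V$.
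2. There is a unique vector $\gamma$ with $\gamma^T\mathcal L_w=0$ and $\sum_i\gamma_i=1$, and its entries are nonnegative.

*Proof:* Let $\mathcal L_wx=0$. By (1), if $x_i$ is the largest entry of $x$, then $x_j=x_i$ for all $j\in\mathcal N_i$. Hence $x_{k_0}$ is the largest entry, and likewise the smallest. The kernel of $\mathcal L_w$ thus consists of the constant vectors. Each functional $x_i-x_j$ vanishes on it and is therefore a linear combination of the entries of $\mathcal L_wx$, which gives 1).

The left null space is also one-dimensional. If $y$ spans it, then $d_j|y_j|\le\sum_i|y_i|w_{ij}$ for each $j$. Both sides have the same sum over $j$, so equality holds. Thus $[|y_1|,\dots,|y_n|]^T$ is a left null vector, and normalizing it gives 2). ∎

### B. Equations of Motion of Mechanical Systems

Agent $i$ has configuration $q_i\in\mathbb R^m$ and control torque $\tau_i$, and obeys

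$$
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i. \tag{2}
$$

The model has the usual regularity ($M_i$ is continuously differentiable, and $C_i$, $g_i$ and the matrix $Y_i$ below are locally Lipschitz) and the following properties [16].

*Property 1:* $M_i(q_i)$ is symmetric and uniformly positive definite.

*Property 2:* $\dot M_i-2C_i$ is skew-symmetric.

*Property 3:* For a known regressor $Y_i$ and an unknown constant vector $a_i$,

$$
M_i(q_i)\dot\zeta+C_i(q_i,\dot q_i)\zeta+g_i(q_i)=Y_i(q_i,\dot q_i,\zeta,\dot\zeta)a_i. \tag{3}
$$

*Property 4:* If the signals $\dot q_i$, $\zeta$ and $\dot\zeta$ are bounded, then so are $C_i(q_i,\dot q_i)$ and $Y_i(q_i,\dot q_i,\zeta,\dot\zeta)$.

Property 4 holds, for example, for manipulators with revolute joints. It is not listed in [1], but it is used there when the boundedness of $\dot s_i$ is deduced from the closed-loop equation, (18) below. Section V shows that the theorem is false without it.

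## III. Adaptive Consensus Scheme

We first prove one lemma on delayed linear networks, and then apply it to the observer and to the mechanical agents.

### A. Contraction of the Largest Speed

Consider scalar states $x_i$ with inputs $u_i$ satisfying

$$
\dot x_i=-\sum_jw_{ij}\left[x_i-x_j(t-T_{ij})\right]+u_i,\qquad i\in\mathcal V. \tag{4}
$$

By (1), this is the same as

$$
\dot x_i+\sum_jw_{ij}\left[x_j-x_j(t-T_{ij})\right]=u_i-(\mathcal L_wx)_i. \tag{5}
$$

With $\sigma=\big(1+\sum_{i,j}\gamma_iw_{ij}T_{ij}\big)^{-1}$, define

$$
\mu(t)=\sigma\sum_i\gamma_i\Big[x_i(t)+\sum_jw_{ij}\int_{t-T_{ij}}^tx_j(\theta)\,d\theta\Big]. \tag{6}
$$

This is a weighted average, with nonnegative weights of total mass one, of the values taken by the states during $[t-h,t]$. The derivative of the bracket in (6) is the left side of (5), and $\gamma^T\mathcal L_w=0$. Hence

$$
\dot\mu=\sigma\gamma^Tu,\qquad |\dot\mu|\le|u|. \tag{7}
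$$

**Lemma 2:** Let $x$ be continuously differentiable on $[t_0-h,\infty)$ and satisfy (4) for $t\ge t_0$.

1. If $u$ is bounded, then $\dot x$ is bounded.
2. If $u\to0$ as $t\to\infty$, then $\dot x_i\to0$ and $x_i-\mu\to0$ for all $i\in\mathcal V$.

*Proof:* Set $c=\kappa(1+dh)+h$, $H=4c$ and $\delta=\frac12e^{-dH}$. Fix $t\ge t_0+H$, and let

$$
\rho=\max_{[t-H-h,\,t]}|\dot x|,\qquad \varepsilon=\max_{[t-H,\,t]}|u|.
$$

We claim that

$$
|\dot x(t)|\le(1-\delta)\rho+4\varepsilon. \tag{8}
$$

*Step 1 (each agent is slow at some instant).* On $[t-H,t]$, equation (5) gives $|\mathcal L_wx|\le(1+dh)\rho+\varepsilon$. By Lemma 1, any two simultaneous states differ by at most $\kappa$ times this bound. Moreover, a state moves by at most $h\rho$ during the preceding $h$ time units. Since $\mu$ is an average of such past values,

$$
|x_i-\mu|\le c(\rho+\varepsilon)\quad\text{on }[t-H,t]. \tag{9}
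$$

Together with (7), this gives $x_i(t)-x_i(t-H)\le2c(\rho+\varepsilon)+H\varepsilon$. By the mean value theorem and $H=4c$, there is $t^*\in[t-H,t]$ with

$$
\dot x_i(t^*)\le\tfrac12(\rho+3\varepsilon). \tag{10}
$$

*Step 2 (it cannot regain full speed).* For $\theta\in[t-H,t]$, let

$$
z(\theta)=\rho+\varepsilon+\sum_jw_{ij}\left[x_i(\theta)-x_j(\theta-T_{ij})\right].
$$

By (4), $z=\rho-\dot x_i+\varepsilon+u_i$, so that

$$
0\le\rho-\dot x_i\le z\le\rho-\dot x_i+2\varepsilon. \tag{11}
$$

Differentiating the definition of $z$ yields

$$
\dot z=\sum_jw_{ij}\left[\dot x_i-\dot x_j(\theta-T_{ij})\right]\ge-d(\rho-\dot x_i)\ge-dz.
$$

Thus $e^{d\theta}z(\theta)$ is nondecreasing, and (10) and (11) give

$$
\rho-\dot x_i(t)+2\varepsilon\ \ge\ z(t)\ \ge\ e^{-dH}z(t^*)\ \ge\ \delta(\rho-3\varepsilon).
$$

Since $\delta\le\frac12$, we obtain $\dot x_i(t)\le(1-\delta)\rho+4\varepsilon$. Applying this to $(-x,-u)$ as well proves (8).

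*Step 3 (conclusion).* For any $t_1$, the maximum of $|\dot x|$ over $[t_0-h,t_1]$ is either attained in the fixed interval $[t_0-h,t_0+H]$ or, by (8), is at most $4\sup|u|/\delta$. This proves 1). If $u\to0$, then $\ell=\limsup_{t\to\infty}|\dot x(t)|$ is finite by 1), and (8) gives $\ell\le(1-\delta)\ell$. Hence $\dot x\to0$, and (9) gives $x_i-\mu\to0$. ∎

For states in $\mathbb R^m$, we apply Lemma 2 to each coordinate.

### B. Distributed Velocity Observer

Let $b_{ij}$ be a second set of weights on the same graph. The observer of [1] is

$$
\dot v_i=-\sum_jb_{ij}\left[v_i-v_j(t-T_{ij})\right],\qquad v_i(0)=\dot q_i(0), \tag{12}
$$

with $v_j(t)=0$ for $t<0$. Let $\gamma^b$ be the vector that Lemma 1 associates with $\mathcal L_b$.

**Lemma 3:** For every $i\in\mathcal V$, the signals $v_i$ and $\dot v_i$ are bounded, and $v_i$ converges to

$$
\bar v=\frac{\sum_k\gamma^b_k\,\dot q_k(0)}{1+\sum_{k,j}\gamma^b_kb_{kj}T_{kj}}. \tag{13}
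$$

*Proof:* Equation (12) is (4) with weights $b_{ij}$ and $u=0$. The corresponding mean $\mu$ is continuous on $[0,\infty)$, and (7) gives $\dot\mu=0$ except at the finitely many instants $T_{ij}$. Since the history is zero, $\mu\equiv\mu(0)=\bar v$. As $v$ is continuously differentiable for $t>h$, Lemma 2 applies with $t_0=2h+1$. ∎

*Remark 1:* In [1], the vector in (13) is written $\gamma$. It has to be read as $\gamma^b$, because (12) does not involve the weights $w_{ij}$. The two vectors coincide when the two sets of weights are proportional, as in the simulations of [1].

### C. Consensus Scheme

The reference velocity, sliding vector, control law and adaptation law of [1] are

$$
\dot q_{r,i}=\Big(1+\sum_jw_{ij}T_{ij}\Big)v_i-\sum_jw_{ij}\left[q_i-q_j(t-T_{ij})\right], \tag{14}
$$

$$
s_i=\dot q_i-\dot q_{r,i}, \tag{15}
$$

$$
\tau_i=Y_i(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})\hat a_i-K_is_i, \tag{16}
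$$

$$
\dot{\hat a}_i=-\Gamma_iY_i^T(q_i,\dot q_i,\dot q_{r,i},\ddot q_{r,i})s_i, \tag{17}
$$

where $K_i$ and $\Gamma_i$ are symmetric positive definite, and $q_j(t)=0$ for $t<0$. The signal $\dot q_{r,i}$ may jump at the instants $T_{ij}\le h$, and $\ddot q_{r,i}$ denotes its ordinary derivative elsewhere. Away from these instants, with $\Delta a_i=\hat a_i-a_i$, equations (2), (3) and (16) give

$$
M_i\dot s_i+C_is_i=-K_is_i+Y_i\Delta a_i. \tag{18}
$$

We can now state and prove the theorem of [1].

**Theorem 1:** Let Properties 1–4 hold, let the graph contain a spanning tree, and let the delays $T_{ij}\ge0$ be arbitrary constants. Then, for all initial conditions $q_i(0)$, $\dot q_i(0)$, $\hat a_i(0)$, the scheme (12), (14)–(17) gives

$$
q_i(t)-q_j(t)\to0,\qquad \dot q_i(t)\to\bar v\qquad\text{as }t\to\infty,\quad\forall i,j\in\mathcal V,
$$

where $\bar v$ is given by (13).

*Proof:* Take $V_i=\frac12s_i^TM_is_i+\frac12\Delta a_i^T\Gamma_i^{-1}\Delta a_i$, as in [5]. By (17), (18) and Property 2, $\dot V_i=-s_i^TK_is_i$ away from the finitely many jumps of $s_i$, each of which is finite. With Property 1, it follows that $s_i$ and $\hat a_i$ are bounded and that $s_i\in L_2$. The solution exists for all $t\ge0$, since (14) and (15) form a linear delay equation for $q$ with the bounded inputs $s$ and $v$.

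Let $x_i=q_i-\bar vt$ and $t_0=2h+1$. Since $q_i-q_j(t-T_{ij})=x_i-x_j(t-T_{ij})+T_{ij}\bar v$, equations (14) and (15) say that $x$ satisfies (4) for $t\ge t_0$ with

$$
u_i=s_i+\Big(1+\sum_jw_{ij}T_{ij}\Big)(v_i-\bar v). \tag{19}
$$

This input is bounded by Lemma 3, so part 1) of Lemma 2 shows that every $\dot q_i$ is bounded. Hence $\dot q_{r,i}=\dot q_i-s_i$ is bounded, and so is

$$
\ddot q_{r,i}=\Big(1+\sum_jw_{ij}T_{ij}\Big)\dot v_i-\sum_jw_{ij}\left[\dot q_i-\dot q_j(t-T_{ij})\right].
$$

By (18) and Properties 1 and 4, $\dot s_i$ is bounded on $[t_0,\infty)$. Thus $s_i^Ts_i$ is integrable and uniformly continuous there, so it tends to zero (Barbalat's lemma [16]). Now (19) and Lemma 3 give $u\to0$, and part 2) of Lemma 2 yields $\dot q_i-\bar v=\dot x_i\to0$ and $q_i-q_j=x_i-x_j\to0$. ∎

*Remark 2:* The positions synchronize even without Property 4, which was not used to bound $\dot x$. Indeed, for $\alpha>0$, the average $x^\alpha(t)=\alpha^{-1}\int_t^{t+\alpha}x(\theta)\,d\theta$ satisfies (4) with the corresponding average of $u$ as its input. This input tends to zero because $s_i\in L_2$ and $v_i\to\bar v$. Lemma 2 gives $x_i^\alpha-x_j^\alpha\to0$, and so $\limsup_{t\to\infty}|q_i-q_j|\le2\alpha\sup|\dot x|$. It remains to let $\alpha\to0$.

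## IV. Leader-Follower Second-Order Consensus

As observed in [1], a leader with position $q_L$ and constant velocity $\dot q_L$ can be treated as an additional vertex $0$ with no neighbors. Set $q_0=q_L$ and $v_0=\dot q_L$, and let the sums in (12) and (14) include $j=0$ for the followers that receive information from the leader.

**Corollary 1:** Let the followers satisfy Properties 1–4, and let each of them have a directed path to vertex $0$. Then, for arbitrary constant delays, $q_i-q_L\to0$ and $\dot q_i\to\dot q_L$ as $t\to\infty$ for every follower $i$.

*Proof:* Vertex $0$ satisfies (12), (14) and (15) with empty sums and $s_0\equiv0$, so the proof of Theorem 1 applies to the enlarged graph. The row of $\mathcal L_b$ belonging to vertex $0$ vanishes. Hence $\gamma^b$ is the unit vector at that vertex, and (13) gives $\bar v=\dot q_L$. ∎

## V. An Example

The following example shows that Properties 1–3 alone do not imply $\dot q_i\to\bar v$. Take $n=m=1$. Choose a smooth function $s:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ at every positive integer, and satisfies $\int_0^\infty s^2\,dt\le1$. Let

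$$
q(t)=t+\int_0^ts\,d\theta,\qquad \eta(t)=\Big(4-s(t)^2-2\int_0^ts^2\,d\theta\Big)^{1/2}\ge1.
$$

Since $\dot q\ge1$, we can define a smooth function $g$ by $g(q(t))=(\dot s+s)/\eta$, with $g=0$ on the negative axis. The system $\ddot q+g(q)=\tau$ has Properties 1–3 with $a=1$ and $Y=\dot\zeta+g(q)$.

Take $K=\Gamma=1$. Here $v\equiv\dot q_r\equiv\bar v=1$, and by construction

$$
\dot s=-s+g(q)\eta,\qquad \dot\eta=-g(q)s.
$$

These are (18) and (17) with $\hat a=1+\eta$. Thus $(q,\hat a)$ is a closed-loop solution whose velocity $\dot q=1+s$ does not converge to $\bar v$.

## VI. Conclusion

We have given a self-contained time-domain proof of the second-order consensus theorem of [1], for a fixed digraph with a spanning tree, arbitrary known constant delays, and agents satisfying Properties 1–4. The entire delay analysis reduces to the speed contraction (8), which serves for both the observer and the positions. The constancy of the delays and weights is used in (7) and in Step 2 of Lemma 2, so the argument as given does not cover time-varying delays or switching graphs.
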